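# SUPPORT ENDPOINTS AND DIMENSION-DEPENDENT MINIMAX RATES IN ERRORS-IN-VARIABLES PARTIALLY LINEAR ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the best possible rate for the parametric part of a partially linear additive model with mismeasured predictors. The additive components have smoothness $s\ge1$, their argument $\mathbf Z$ lies in $[0,1]^d$, and the errors in $\mathbf Z$ have a known ordinary smooth density of order $\beta>s-1/4$. We show that the modulus of the error characteristic function does not determine the minimax rate. Suppose that the linear predictors have a smooth additive conditional mean and a uniformly nonsingular conditional variance given $\mathbf Z$, and that $\mathbf Z$ has independent coordinates or a sufficiently smooth density. We find the exact rate for error densities with regular tails or power-law endpoints. An endpoint can improve the rate by a power of $n$. For gamma errors it always does, and the exponent decreases strictly with $d$. The symmetric law with the same modulus gives a slower rate that is free of $d$. When $d\ge2$ and only the additive projection of the conditional mean is smooth, we prove that the improvement is lost.

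*Key words and phrases:* Additive model, deconvolution, errors in variables, minimax lower bound, quadratic functional, support endpoint.

## 1. Introduction

Errors-in-variables problems are usually classified by the decay of $|\phi_V|$, where $\phi_V$ is the characteristic function of the measurement error. This classification gives the optimal rates for densities (Carroll and Hall (1988), Fan (1991)) and for regression functions (Fan and Truong (1993)). In this paper we show that it does not give the optimal rate for the coefficient $\boldsymbol\theta\in\mathbb R^p$ in the model

$$Y=\boldsymbol\theta^\top\mathbf X+m_0+m_1(Z_1)+\cdots+m_d(Z_d)+\varepsilon .\tag{1.1}$$

Here $\mathbf Z\in[0,1]^d$, and the data are $n$ independent copies of $(Y,\mathbf X^*,\mathbf Z^*)$ with $\mathbf X^*=\mathbf X+\mathbf U$ and $\mathbf Z^*=\mathbf Z+\mathbf V$. The variables $(\mathbf X,\mathbf Z),\varepsilon,\mathbf U,V_1,\dots,V_d$ are independent, and $\varepsilon$ and $\mathbf U$ are centered. The variance $\boldsymbol\Sigma_{\mathbf U}$ of $\mathbf U$ and the common density $f$ of the $V_j$ are known. We write $\boldsymbol\eta(\mathbf Z)$ for the $L^2$ projection of $\mathbf X$ onto the additive functions of $\mathbf Z$.

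For $d=1$, Liang, Härdle and Carroll (1999) dealt with errors in $\mathbf X$, and Zhu and Cui (2003) with errors in both predictors. Liang et al. (2008) studied the additive model with errors in $\mathbf X$. The work closest to ours is Lee, Han and Park (2018), which builds on the smooth backfitting method of Han and Park (2018). They considered symmetric errors with $|\phi_V(t)|\asymp(1+|t|)^{-\beta}$ and twice differentiable components. For every $d$, their estimator converges at rate $n^{-1/2}$ if $\beta<1/2$, and otherwise at rate $n^{-1/(1+2\beta)}$ up to logarithms. They gave no lower bound. This leaves open how much can be gained, and whether the optimal rate, like theirs, is a function of $\beta$ that does not involve $d$.

Let the components of the regression function and of $\boldsymbol\eta$ have smoothness $s\ge1$, and let $\beta>s-1/4$. Define

$$\frac1{\rho_d(\alpha)}=2+\frac{4\alpha+1-4s}{4s}\left\{1+\frac{\alpha-1/2}{d(\alpha+1)}\right\}^{-1},\qquad \rho_\infty(\alpha)=\frac{4s}{4s+4\alpha+1}.\tag{1.2}$$

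For $\alpha>s-1/4$ we have $1/2>\rho_1(\alpha)>\rho_2(\alpha)>\cdots$, with limit $\rho_\infty(\alpha)$. Suppose that $\mathrm{var}(\mathbf X|\mathbf Z)$ is uniformly nonsingular, that $\mathrm E(\mathbf X|\mathbf Z)$ is additive, and that $\mathbf Z$ has independent coordinates or a sufficiently smooth density. The last two conditions are vacuous when $d=1$. Under the regularity conditions of Section 4, we prove that the minimax rate is $n^{-\rho_\infty(\beta)}$ if $f$ is positive on the whole line. If instead $f(v)$ behaves like $|v-e|^{\kappa-1}$ at each finite endpoint $e$ of its support, the minimax rate is

$$n^{-\max\{\rho_d(\kappa),\ \rho_\infty(\beta)\}}.\tag{1.3}$$

Gamma errors have $\kappa=\beta$, and they have exactly the same $|\phi_V|$ as the double gamma difference errors used in the simulations of Lee, Han and Park (2018). The two minimax rates nevertheless differ by a power of $n$. For gamma errors, each further additive component also makes the rate polynomially slower. Finally, if $d\ge2$ and only $\boldsymbol\eta$ is required to be smooth, as in Lee, Han and Park (2018), we show that no estimator improves on $n^{-\rho_\infty(\beta)}$, even with an endpoint. This bound is attained when the $Z_j$ are independent. We do not determine whether it is attained for general dependent $Z_j$.

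Several ingredients have precedents. The exponent $\rho_\infty(\beta)$ is the one Butucea (2007) found for quadratic functionals of a deconvolved density. One-sided deconvolution appears in Groeneboom and Jongbloed (2003), Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021), where it recovers the usual rates when $\phi_V$ has zeros. We use the Laplace inversion of the last paper. Estimating a parameter from a vanishing fraction of extreme observations recalls identification at infinity in selection models (Chamberlain (1986)). Our use of two independent pilot estimators follows Newey and Robins (2018), and the comparison of two random-sign mixtures follows Birgé and Massart (1995) and Robins et al. (2009). We know of no earlier occurrence of the rate (1.3).

## 2. Extreme Observations and Unbiased Scores

If the support of $f$ has a finite endpoint, we may shift and reflect the data so that it is a left endpoint at zero. Then $Z_j^*\le r$ forces both $Z_j\le r$ and $V_j\le r$. Such observations are rare but accurate. They concern only a small part of the design, which is enough because $\boldsymbol\theta$ is the same everywhere.

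To use this, put $\mathbf W=(\mathbf X^{*\top},Y)^\top$ and $\boldsymbol\mu_j(z)=\mathrm E(\mathbf W|Z_j=z)$. For a weight $u=u(\mathbf Z)\ge0$, let $\mathrm E_u$ and $\mathrm{var}_u$ refer to the law with density $u/\mathrm Eu$ relative to the true one. Given a function $w\ge0$ and $r\in(0,1]$, let $w_j=w(Z_j/r)$, $w_*=w_1\cdots w_d$ and

$$\mathbf S=\mathrm{var}_{w_*}(\mathbf W)-\sum_{j=1}^d\big\{\mathrm{var}_{w_j}(\mathbf W)-\mathrm E_{w_j}\mathrm{var}(\mathbf W|Z_j)\big\}.\tag{2.1}$$

The term in braces equals $\mathrm{var}_{w_j}\{\boldsymbol\mu_j(Z_j)\}$.

Suppose that the $Z_j$ are independent and that $\mathrm E(\mathbf X|\mathbf Z)$ is additive. Then $\mathrm E(\mathbf W|\mathbf Z)=\sum_j\boldsymbol\mu_j(Z_j)$ up to a constant, and the $Z_j$ remain independent under the weight $w_*$. Hence $\mathbf S=\mathrm E_{w_*}\mathrm{var}(\mathbf W|\mathbf Z)$, and its blocks satisfy

$$\mathbf S_{XX}=\mathbf D+\boldsymbol\Sigma_{\mathbf U},\qquad \mathbf S_{XY}=\mathbf D\boldsymbol\theta,\tag{2.2}$$

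with $\mathbf D=\mathrm E_{w_*}\mathrm{var}(\mathbf X|\mathbf Z)$.

When $w\equiv1$, independence alone suffices. In that case $\mathbf S$ is the variance of $\mathbf W$ minus its additive projection, and (2.2) holds with $\mathbf D=\mathrm{var}\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}\ge\mathrm E\,\mathrm{var}(\mathbf X|\mathbf Z)$.

To estimate (2.1) we need unbiased scores, in the spirit of Stefanski and Carroll (1990). Let $q=1_{[0,1]}*f$, let $\mathcal Lf(\zeta)=\int e^{-\zeta v}f(v)\,dv$, and let $H^\alpha$ denote the $L^2$ Sobolev space of order $\alpha$. Extend each $\psi\in C^\infty[0,1]$ to an element of $C_c^\infty(-1,2)$ by a fixed linear operator that is bounded on every $H^\alpha$, $\alpha\ge0$ (Seeley (1964)). With $\tau$ as in (A1) below, set

$$\psi^\star(x)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\zeta x}\int e^{\zeta z}\psi(z)\,dz}{\mathcal Lf(\zeta)}\,dt,\qquad\zeta=\tau+it.\tag{2.3}$$

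When zero is the left endpoint, let $f_-$ be $f$ times a smooth cutoff that equals one near zero and vanishes beyond a small $v_0>0$. For $\psi$ vanishing on $[1/2,1]$, take the extension to vanish on $[1/2,\infty)$. Define $\psi^\circ$ by (2.3), with $f_-$ in place of $f$ and a sufficiently large fixed constant in place of $\tau$.

**Lemma 1.** *Assume* (A1) *and* (A2) *of Section* 4.

(i) *For $z\in[0,1]$, $\mathrm E\psi^\star(z+V_1)=\psi(z)$. Also $\int|\psi^\star|^2q\le C\|\psi\|_{H^\beta}^2$.*

(ii) *Let zero be the left endpoint, let $r$ be small, and let $\psi$ vanish on $[2r,1]$. Then $\psi^\circ$ vanishes on $[2r,\infty)$, and $\mathrm E\psi^\circ(z+V_1)=\psi(z)$ for $z\in[0,1]$. Also $\int|\psi^\circ|^2q\le Cr^\kappa\|\psi\|_{H^\kappa}^2$.*

The factor $r^\kappa$ is the source of the improvement. All lemmas are proved in the Appendix.

## 3. Estimation of the Parametric Part

The estimator has two versions.

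- The *global version* takes $r=1$, $w\equiv1$, $\alpha=\beta$ and the scores $\psi^\star$.
- The *endpoint version* takes $r\to0$, $\alpha=\kappa$ and the scores $\psi^\circ$. Its weight $w$ is smooth and nonincreasing, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$.

Let $g$ be a monomial of degree at most two and let $\mathcal S\subset\{1,\dots,d\}$. The *scored mean* of $g(\mathbf W)\prod_{j\in\mathcal S}\psi_j(Z_j)$ is the sample average obtained after replacing each $\psi_j(Z_j)$ by its score at $Z_j^*$. It is unbiased by Lemma 1. We split the sample into three parts of comparable size.

Fix $j$ and a bandwidth $h\le r$ such that $M=r/h$ is a power of two. Let $b$ be smooth, positive on $(-1,1)$ and zero elsewhere, with $\sum_{k\in\mathbb Z}b(\cdot-k)=1$. For $0\le k\le M$, put $b_k(z)=b(z/h-k)$, and let $\boldsymbol\pi_k(z)$ be the vector of powers $(z/h-k)^l$, $0\le l<s$. Define

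$$\mathbf G_k=h^{-1}\mathrm E\{(b_k\boldsymbol\pi_k\boldsymbol\pi_k^\top)(Z_j)\},\qquad \mathbf A_k=h^{-1}\mathrm E\{(b_k\boldsymbol\pi_k)(Z_j)\mathbf W^\top\}.$$

Under our assumptions these pairs lie in a known compact set on which $\mathbf G$ is invertible. Let $\Phi$ be a fixed smooth, compactly supported map that equals $\mathbf G^{-1}\mathbf A$ on that set. With scored means from the first subsample, put

$$\hat{\boldsymbol\mu}_j(z)=\sum_{k=0}^Mb_k(z)\,\Phi(\hat{\mathbf G}_k,\hat{\mathbf A}_k)^\top\boldsymbol\pi_k(z).\tag{3.1}$$

Construct $\hat{\boldsymbol\mu}_j'$ in the same way from the second subsample. Holding both fixed, let $\hat{\boldsymbol\Gamma}_j$ be the scored mean, over the third subsample, of

$$r^{-1}w_j\{\mathbf W-\hat{\boldsymbol\mu}_j(Z_j)\}\{\mathbf W-\hat{\boldsymbol\mu}_j'(Z_j)\}^\top .$$

It estimates $\boldsymbol\Gamma_j=r^{-1}\mathrm E\{w_j\mathrm{var}(\mathbf W|Z_j)\}$.

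The matrix $\mathbf S$ is a function of the $\boldsymbol\Gamma_j$ and of the moments $r^{-1}\mathrm E\{w_jg(\mathbf W)\}$ and $r^{-d}\mathrm E\{w_*g(\mathbf W)\}$. Estimating these moments by scored means gives $\hat{\mathbf S}$, and we set

$$\hat{\boldsymbol\theta}=(\hat{\mathbf S}_{XX}-\boldsymbol\Sigma_{\mathbf U})^{-1}\hat{\mathbf S}_{XY},\tag{3.2}$$

or zero if this is undefined. The endpoint version uses only the observations with $\min_jZ_j^*\le2r$. Their expected proportion is $O(r^{\kappa+1})$.

For dependent $Z_j$ with a smooth density $p_{\mathbf Z}$, we first reweight to the uniform design. From a fourth subsample, estimate the tensor Legendre coefficients of $p_{\mathbf Z}$ up to degree $\lceil n^{1/(2\gamma)}\rceil$ in each coordinate, using the scores $\psi^\star$. Here $\gamma$ is the smoothness of $p_{\mathbf Z}$, as defined in Section 4. Let $\hat p$ be an admissible density whose sup-distance to this series is within $1/n$ of the smallest possible. Extend $1/\hat p$ to a $4$-periodic function of bounded $C^\gamma$ norm, with Fourier series $\sum_{\mathbf k}c_{\mathbf k}e^{i\pi\mathbf k^\top\mathbf z/2}$.

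The *reweighted estimator* multiplies every function being averaged by $1/\hat p(\mathbf Z)$ and scores the series term by term. Coordinates outside $\mathcal S$ are scored by (2.3).

## 4. Theoretical Properties

Fix $s\ge1$ and a constant $B$ that is sufficiently large in terms of $p$, $d$ and $\boldsymbol\Sigma_{\mathbf U}$. The Hölder space $C^s$ consists of functions whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s+1-\lceil s\rceil$. We use the following conditions.

(A1) $|\phi_V(t)|\le c_2(1+|t|)^{-\beta}$ for all $t$. For some real $\tau$ with $\mathrm Ee^{-2\tau V_1}<\infty$ and some $c_1>0$, $|\mathcal Lf(\tau+it)|\ge c_1(1+|t|)^{-\beta}$ for all $t$.

(A2) The density $f$ is positive on an open interval $J$ and zero outside it. In $J$, near each finite endpoint $e$, $f(v)=|v-e|^{\kappa-1}\ell_e(v)$, where $\kappa\ge\beta$ and $\ell_e$ is $C^\infty$ and positive in a neighborhood of $e$. Near each infinite endpoint, $f$ is $C^\infty$ and $|f^{(k)}|\le C_kf$ for every $k$.

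(A3) $B^{-1}\le p_{\mathbf Z}\le B$ on $[0,1]^d$.

(A4) $|\boldsymbol\theta|$, $\mathrm E(|\mathbf X|^4|\mathbf Z)$, $\mathrm E|\mathbf U|^4$ and $\mathrm E\varepsilon^4$ are at most $B$.

(A5) The function $m=m_0+\cdots+m_d$ and each coordinate of $\boldsymbol\eta$ are sums of $d$ univariate components with $C^s[0,1]$ norm at most $B$.

(A6) $\mathrm{var}(\mathbf X|\mathbf Z)\ge B^{-1}\mathbf I$.

With $\tau=0$, (A1) is the usual ordinary smoothness condition. Other values of $\tau$ allow $\phi_V$ to have zeros. The conditional fourth moment in (A4) and the pointwise bound (A6) go beyond the conditions of Lee, Han and Park (2018), and (A5) makes the smoothness of $m$ explicit. We need (A6) so that the corners of the cube carry information about $\boldsymbol\theta$.

We consider four classes of laws.

- $\mathcal P_d$ consists of the laws satisfying (1.1) and (A3)–(A6).
- $\mathcal I_d\subset\mathcal P_d$ requires the $Z_j$ to be independent.
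- $\mathcal A_d\subset\mathcal I_d$ requires in addition that $\mathrm E(\mathbf X|\mathbf Z)=\boldsymbol\eta(\mathbf Z)$.
- $\mathcal A_d^\gamma\subset\mathcal P_d$, for an integer $\gamma$, requires that $\mathrm E(\mathbf X|\mathbf Z)=\boldsymbol\eta(\mathbf Z)$ and that the partial derivatives of $p_{\mathbf Z}$ up to order $\gamma$ be continuous and bounded by $B$. The $Z_j$ may be dependent.

Note that $\mathcal P_1=\mathcal I_1=\mathcal A_1$.

**Theorem 1.** *Assume* (A1), (A2) *and $\beta>s-1/4$, and for the endpoint version assume $J\ne\mathbb R$. Suppose that $h\to0$, that $nr^{d(\alpha+1)}\to\infty$, and that $nh^{2s+2\alpha+1/2}r^{1/2-\alpha}$ is bounded away from zero. Then*

$$\hat{\boldsymbol\theta}-\boldsymbol\theta=O_p\big(h^{2s}+(nr^{d(\alpha+1)})^{-1/2}\big),$$

*uniformly over $\mathcal I_d$ for the global version and over $\mathcal A_d$ for the endpoint version. If also $h^{2s}\ge n^{-\rho}$ for some $\rho<1/2$, the reweighted versions satisfy the same bound uniformly over $\mathcal A_d^\gamma$, for $\gamma$ sufficiently large in terms of $\rho,\alpha,\beta$ and $d$.*

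For the global version we take $h=h_\infty$, and for the endpoint version $(h,r)=(h_d,r_d)$. These are powers of $1/2$ such that

$$nh_\infty^{2s+2\beta+1/2}\asymp1,\qquad nh_d^{2s+2\kappa+1/2}r_d^{1/2-\kappa}\asymp1,\qquad nh_d^{4s}r_d^{d(\kappa+1)}\asymp1.\tag{4.1}$$

Solving gives $h_\infty^{2s}\asymp n^{-\rho_\infty(\beta)}$ and $h_d^{2s}\asymp n^{-\rho_d(\kappa)}$, and these are the rates of the two versions. The endpoint choice is admissible. Indeed $r_d\to0$ because $\rho_d(\kappa)<1/2$, and

$$(r_d/h_d)^{2\kappa+1/2}\asymp h_d^{-2s}r_d^{-(d-1)(\kappa+1)}\to\infty .$$

We call $n^{-\rho}$ a *lower rate* over a class if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde{\boldsymbol\theta}}\ \sup_P\ P\big(|\tilde{\boldsymbol\theta}-\boldsymbol\theta|\ge cn^{-\rho}\big)\ge1/4,$$

where the infimum is over all estimators. It is the *minimax rate* if, in addition, some estimator has error $O_p(n^{-\rho})$ uniformly over the class.

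**Theorem 2.** *Assume* (A1), (A2), *$\beta>s-1/4$ and $J\ne\mathbb R$. For every $d\ge1$, the minimax rate over $\mathcal A_d$ is*

$$n^{-\max\{\rho_d(\kappa),\,\rho_\infty(\beta)\}}.$$

*The same holds over $\mathcal A_d^\gamma$ for $\gamma$ sufficiently large in terms of $s,\beta,\kappa$ and $d$.*

**Theorem 3.** *Assume* (A1), (A2) *and $\beta>s-1/4$.*

(i) *If $J=\mathbb R$, then $n^{-\rho_\infty(\beta)}$ is the minimax rate over $\mathcal A_d$, over $\mathcal I_d$, and over $\mathcal A_d^\gamma$ for sufficiently large $\gamma$.*

(ii) *If $d\ge2$, then $n^{-\rho_\infty(\beta)}$ is the minimax rate over $\mathcal I_d$ for every $J$. In particular, it is a lower rate over $\mathcal P_d$.*

Thus, for errors with an endpoint and $\kappa=\beta$, estimation over $\mathcal P_2$ is polynomially harder than over $\mathcal P_1$. All our lower bounds use uniform $\mathbf Z$, bounded centered $\mathbf X$, and normal $\mathbf U$ and $\varepsilon$. For $s=2$ they therefore also apply under conditions (A3)–(A7) of Lee, Han and Park (2018).

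*Proof of Theorem* 1. Since $\mathbf V$ is independent of $(\mathbf W,\mathbf Z)$, Lemma 1 and (A3)–(A5) show that the scored mean of $g(\mathbf W)\prod_{j\in\mathcal S}\psi_j(Z_j)$ has variance at most

$$Cn^{-1}\prod_{j\in\mathcal S}r^\alpha\|\psi_j\|_{H^\alpha}^2.\tag{4.2}$$

**Lemma 2.** *Let $\alpha\ge s-1/4$, and let $nh^{2s+2\alpha+1/2}r^{1/2-\alpha}$ be bounded away from zero. Suppose that the scored means are unbiased and satisfy* (4.2), *that the density of $Z_j$ lies in $[B^{-1},B]$, and that $\boldsymbol\mu_j$ is uniformly within $Ch^s$ of a function of bounded $C^s$ norm. Then*

$$\mathrm E|\hat{\boldsymbol\Gamma}_j-\boldsymbol\Gamma_j|\le C\{h^{2s}+(nr^{\alpha+1})^{-1/2}\}.$$

*The underlying measure need not have total mass one.*

On $\mathcal I_d$, $\boldsymbol\mu_j$ is, up to a constant, the $j$th component of the additive projection of $\mathbf W$. It therefore has bounded $C^s$ norm, and Lemma 2 applies.

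We have $\|w(\cdot/r)\|_{H^\alpha}^2\le Cr^{1-2\alpha}$. By (4.2), the estimators of $r^{-1}\mathrm E\{w_jg(\mathbf W)\}$ and $r^{-d}\mathrm E\{w_*g(\mathbf W)\}$ have variances at most $C/(nr^{\alpha+1})$ and $C/(nr^{d(\alpha+1)})$, respectively. These moments and the $\boldsymbol\Gamma_j$ are bounded. The denominators $r^{-1}\mathrm Ew_j$ and $r^{-d}\mathrm Ew_*$ are bounded away from zero. Hence $\hat{\mathbf S}-\mathbf S$ has the stated order. Since $\mathbf D\ge B^{-1}\mathbf I$ in (2.2), so does $\hat{\boldsymbol\theta}-\boldsymbol\theta$.

Now consider $\mathcal A_d^\gamma$. By Markov's inequality for polynomials, the sup and $H^\beta$ norms of the normalized Legendre polynomials grow polynomially in their degree. Lemma 1(i) and Jackson's theorem then bound the expected sup-error of the series estimator of degree $k$ by $Ck^{c_3}(n^{-1/2}+k^{-\gamma})$, where $c_3$ depends only on $d$ and $\beta$. Passing to $\hat p$ at most doubles the error, up to $1/n$. Thus, for large $\gamma$,

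$$\Delta:=\|p_{\mathbf Z}/\hat p-1\|_\infty=O_p(n^{-1/2+c_3/(2\gamma)})=o_p(h^{2s}).$$

Condition on $\hat p$, on the event $\Delta\le h^{2s}$. We have $|c_{\mathbf k}|\le C(1+|\mathbf k|)^{-\gamma}$, and multiplication by $e^{iaz}$ has norm at most $C(1+|a|)^\alpha$ on $H^\alpha$. So (4.2) remains true when $\gamma>d(\alpha+1)$.

The scored means are now unbiased under the measure that gives $\mathbf Z$ the density $p_{\mathbf Z}/\hat p$ and keeps the conditional law of $\mathbf W$ given $\mathbf Z$. Under this measure, $\boldsymbol\mu_j$ and $\mathbf S$ are within $C\Delta$ of their values for uniform $\mathbf Z$. For uniform $\mathbf Z$, the function $\boldsymbol\mu_j$ has bounded $C^s$ norm and (2.2) holds with the same $\boldsymbol\theta$. The preceding argument applies. $\square$

The proof has two further consequences.

First, if $\beta\le s-1/4$, the global version may be analyzed with $\alpha=s-1/4$ and $h\asymp n^{-1/(4s)}$. It is then $\sqrt n$-consistent over $\mathcal I_d$, which explains our range of $\beta$.

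Second, the dependence on $d$ in Theorem 2 comes from the unknown conditional variance. On the subclass of $\mathcal A_d$ where $\mathrm{var}(\mathbf X|\mathbf Z)$ is constant, each $\mathrm{var}(\mathbf W|Z_j)$ is constant. We may then replace $\mathrm{var}_{w_*}$ and $\mathrm{var}_{w_j}$ in (2.1) by unweighted variances, and Lemma 2 gives the rate $n^{-\rho_1(\kappa)}$ for every $d$.

*Proof of Theorems* 2 *and* 3. The upper bounds follow from Theorem 1 and (4.1).

For the lower bounds, take $\mathbf Z$ uniform, $\mathbf U$ normal, and $\varepsilon$ standard normal with density $p_\varepsilon$. Let $X_2,\dots,X_p$ be random signs, independent of everything else, with zero coefficients. Write $X=X_1$ and $\theta=\theta_1$. We may assume that $(X,Y,\mathbf Z^*)$ is observed, since the actual data can be simulated from it.

Below, $h$ is either $h_\infty$ or $\min(h_d,h_\infty)$, so $nh^{4s}\to\infty$. Fix an integer $K$ such that $nh^{2sK}\to0$, $K\ge\beta$, and $K\ge\kappa$ if $J\ne\mathbb R$. Call a function *balanced* on an interval if it is orthogonal there to all polynomials of degree less than $K$. For a Hilbert-valued function $F$ on $[0,1]^d$, put

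$$\|F\|_*^2=\int\frac{\|F*f^{\otimes d}\|^2}{q^{\otimes d}},\qquad \Psi(g,t)=g^{2\beta}+\frac{g^{2\kappa}}{(t+g)^\kappa}.$$

The second term of $\Psi$ is omitted if $J=\mathbb R$.

**Lemma 3.** *For each $j\in\mathcal S$, take a family of disjoint intervals of length $g_j$ in $[t_j,1-t_j]$, where $t_j\ge0$. Suppose that $F$, as a function of $z_j$, vanishes off these intervals and is balanced on each of them. Then*

$$\|F\|_*^2\le C\|F\|_2^2\prod_{j\in\mathcal S}\Psi(g_j,t_j).$$

*The set $\mathcal S$ may be empty.*

**Lemma 4.** *Let $\varphi(x)=\exp[-1/\{x(1-x)\}]$ on $(0,1)$. For $0<A\le1$ there is $\chi_A\in C_c^\infty(0,1)$, with $\|\chi_A^{(i)}\|_\infty\le C_iA$ for all $i\ge0$, such that*

$$\chi_A\{P(\varphi+A)+P(\varphi-A)\}-\{P(\varphi+A)-P(\varphi-A)\}$$

*is balanced on $(0,1)$ for every polynomial $P$ of degree less than $K$. The same holds with $(-\varphi,-\chi_A)$ in place of $(\varphi,\chi_A)$.*

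**Lemma 5.** *Let $\lambda$ be a vector of independent random signs. Let $P_\lambda$ and $Q$ be probability measures with $dP_\lambda/dQ=1+\sum_k\lambda_k\tilde F_k+R_\lambda$. Let $\mathbf H$ be $n$ times the Gram matrix of the $\tilde F_k$ in $L^2(Q)$. If the Frobenius norm of $\mathbf H$ and $\sup_\lambda n\|R_\lambda\|_{L^2(Q)}^2$ are at most $\epsilon<1/3$, then*

$$1+\chi^2(\mathrm E_\lambda P_\lambda^n,Q^n)\le e^{\epsilon+3\epsilon^2}(1-9\epsilon^2)^{-1/6}.$$

*Step 1: two families of laws.* Define the Thue–Morse signs $\epsilon_i$ by $\sum_i\epsilon_ix^i=\prod_{l=0}^{K-1}(1-x^{2^l})$. Let $T=\epsilon_i$ on $[i2^{-K},(i+1)2^{-K})$ for $0\le i<2^K$, and let $T=0$ outside $[0,1)$. For a polynomial $P$, the sum $\sum_i\epsilon_iP(x+i2^{-K})$ is a $K$-fold difference of $P$. Hence

$$TH\text{ is balanced on }[0,1]\text{ for every bounded }H\text{ of period }2^{-K}.\tag{4.3}$$

Let $c_0$ be a small constant and put $\delta=c_0^2h^{2s}$. The constants $C$ below do not depend on $c_0$ or $n$.

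Partition $[0,1]$ into *blocks* of length $g\in\{h,h^2\}$. To a block attach the amplitudes $a=c_0g^s$ and $A=\delta/a$, so that $a\le A\le c_0$. Some blocks are declared *active*, and these are divided into *groups*. A group consists of blocks of one length $g$, lies in some $[t,1-t]$, and has total length $L$. Our groups will always satisfy $\sum\sqrt L\le C$.

Let $v,v_1,\dots,v_d$ be functions on the cube that are constant on products of blocks. We require that $1/(4d)\le v\le3/4$, that $|v_j|\le2$, and that $v_j(\mathbf z)=0$ unless $z_j$ is in an active block. The blocks and these functions are chosen in Step 3.

Let $\lambda_{jI}$ be independent random signs for the active blocks $I$, and let $\lambda_{jI}=1$ for the others. For $z=z_I+gx$ in the block $I=[z_I,z_I+g)$, set

$$m_j(z)=a\lambda_{jI}T(x)\varphi(\{2^Kx\}),\qquad \chi_j(z)=\lambda_{jI}T(x)\chi_A(\{2^Kx\}),$$

where $\{\cdot\}$ is the fractional part. Put $m=\sum_jm_j(z_j)$ and $\xi=\sum_jv_j(\mathbf z)\chi_j(z_j)$. For $\iota=\pm1$, define $P_{\iota,\lambda}$ by

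$$\theta=-\iota\delta,\qquad P(X=\pm1|\mathbf Z)=(v\pm\iota\xi)/2,\qquad P(X=0|\mathbf Z)=1-v.$$

For small $c_0$, each of these probabilities is at least $1/(16d)$, and $\mathrm{var}(X|\mathbf Z)=v-\xi^2\ge1/(8d)$. On a block, $|m_j^{(i)}|\le C_ic_0g^{s-i}$, and $m_j$ vanishes to all orders at the ends. So $\|m_j\|_{C^s}\le Cc_0$. The condition on $\mathrm E(X|\mathbf Z)=\iota\xi$ is checked in Step 3.

Let $\mathbb H=L^2(dy/p_\varepsilon(|y|+1))$. The map $N(u)=p_\varepsilon(\cdot-u)$ is smooth into $\mathbb H$, and each of its derivatives is bounded for $|u|\le1$. Put

$$N_\pm(u)=\{N(u+\delta)\pm N(u-\delta)\}/2 .$$

Given $\mathbf Z=\mathbf z$, the density of $(X,Y)$ is $(1-v)N(m)$ at $X=0$. At $X=x=\pm1$ it is

$$\tfrac12\{vN_+(m)-\xi N_-(m)\}+\tfrac{\iota x}2\{\xi N_+(m)-vN_-(m)\}.\tag{4.4}$$

*Step 2: the distance between the mixtures.* Define

$$\Lambda=n\sum_{\text{groups}}A^2(gL)^{1/2}\Psi(g,t),\qquad \Omega=n\sup_\lambda\Big\|\Big(v-\sum_jv_j\Big)N_-(m)\Big\|_*^2 .$$

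We claim that if

$$\Lambda+\Omega\le Cc_0^2,\tag{4.5}$$

then, for small $c_0$ and large $n$, the two mixtures $\mathrm E_\lambda P_{\iota,\lambda}^n$ are within $1/2$ in total variation. Their values of $\theta$ differ by $2\delta$. So every estimator then errs by at least $\delta$, with probability at least $1/4$, under some $P_{\iota,\lambda}$.

Let $Q$ be the average of the one-observation laws $P_{\iota,\lambda}$ over $\iota$ and $\lambda$. Its density is at least $c\,p_\varepsilon(|y|+1)q^{\otimes d}(\mathbf z^*)$ at each value of $X$. For a signed conditional density $F:[0,1]^d\to\mathbb H^3$, let $\tilde F$ be $F*f^{\otimes d}$ divided by the density of $Q$. Then $\|\tilde F\|_{L^2(Q)}\le C\|F\|_*$.

Fix $\iota$, and write $\lambda_j(z_j)$ for the sign of the block containing $z_j$. The conditional density of $(X,Y)$ has the expansion

$$\sum_{\mathcal S\subset\{1,\dots,d\}}p_{\mathcal S}(\mathbf z)\prod_{j\in\mathcal S}\lambda_j(z_j),$$

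where $p_{\mathcal S}=0$ unless $z_j$ is in an active block for every $j\in\mathcal S$.

Within a block, this density depends on $z_j$ only through $\lambda_{jI}T(x)$ and $\{2^Kx\}$. For $j\in\mathcal S$, therefore, $p_{\mathcal S}$ is $T(x)$ times a periodic function. By (4.3) it is balanced in $z_j$ on every block.

The density is also a smooth function of the pairs $(m_j,\chi_j)$, and each pair is $O(A)$. Taking iterated differences gives $\|p_{\mathcal S}(\mathbf z)\|\le C\prod_{j\in\mathcal S}A(z_j)$.

*Terms with $|\mathcal S|=1$.* Put $F_{jI}=p_{\{j\}}1\{z_j\in I\}$. For one coordinate and one group, Lemma 3 gives

$$\Big\|\sum_Ic_I\tilde F_{jI}\Big\|_{L^2(Q)}^2\le CA^2g\,\Psi(g,t)\sum_Ic_I^2 .$$

The operator $\sum_I\tilde F_{jI}\otimes\tilde F_{jI}$ has rank at most $L/g$. Its Hilbert–Schmidt norm is thus at most $CA^2(gL)^{1/2}\Psi(g,t)$. The sum of these operators over all coordinates and groups has the same nonzero eigenvalues as the full Gram matrix. Hence $\|\mathbf H\|_F\le C\Lambda$.

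*Terms with $|\mathcal S|\ge2$.* Let $\Theta=\sum_{\text{groups}}A\{L\Psi(g,t)\}^{1/2}$. By the Cauchy–Schwarz inequality and $g\ge h^2$,

$$n\Theta^2\le\Lambda\sum_{\text{groups}}(L/g)^{1/2}\le C\Lambda/h.\tag{4.6}$$

Apply Lemma 3 in all coordinates of $\mathcal S$, on each product of groups. The term indexed by $\mathcal S$ then has $*$-norm at most $C\Theta^{|\mathcal S|}$. These terms are negligible, since $n\Theta^4\le C/(nh^2)\to0$.

*The term $\mathcal S=\emptyset$.* By (4.4), $p_\emptyset$ differs from the conditional density defining $Q$ by $\iota x/2$ times

$$\sum_jv_j\,\mathrm E_\lambda\{\chi_jN_+(m)-N_-(m)\}-\Big(v-\sum_jv_j\Big)\mathrm E_\lambda N_-(m).\tag{4.7}$$

The last term has squared $*$-norm at most $\Omega/n$.

Consider the $j$th term of the sum, on an active block. Averaging over $\lambda_{jI}$ shows that its $\mathbb H$-norm is at most $C(Aa+\delta)\le C\delta$. Next fix $\lambda$ and the other coordinates, and replace $y\mapsto N(m-m_j+ay)$ by its Taylor polynomial of degree $K-1$. The error is $O(a^K)$ for $|y|\le2$. Because $\delta=aA$, Lemma 4 applies on each of the $2^K$ subintervals of the block. It shows that $\chi_jN_+(m)-N_-(m)$ is balanced on the block, up to an error that is uniformly $O(h^{sK})$. This property survives averaging over $\lambda$ and multiplication by $v_j$.

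By Lemma 3, the $j$th term thus has $*$-norm at most

$$C\delta\sum_{\text{groups}}\{L\Psi(g,t)\}^{1/2}+Ch^{sK}\le C(h^s\Theta+h^{sK}).$$

By (4.6), $n$ times its square is at most $C(h^{2s-1}+nh^{2sK})\to0$.

We have shown that $\|\mathbf H\|_F\le Cc_0^2$ and $\sup_\lambda n\|R_\lambda\|^2\le Cc_0^2+o(1)$. By Lemma 5, each mixture is within $1/4$ of $Q^n$ in total variation when $c_0$ is small and $n$ is large. This proves the claim.

*Step 3: verification of* (4.5). For a small dyadic $r$, put $r'=2^{-K}r$ and

$$T_r(z)=T(z/r)+T((1-z)/r).$$

This function equals one within distance $r'$ of $\{0,1\}$. Suppose that the blocks in $[0,r]\cup[1-r,1]$ have a common length dividing $r'$. Then

$$T_rH(m_j)\text{ is balanced on }[0,r]\text{ and on }[1-r,1]\text{ for every bounded }H.\tag{4.8}$$

To see this, split $H$ into its even and odd parts. For the even part, $H(m_j)$ has period $r'$, and (4.3) applies at scale $r$. For the odd part, $H(m_j)$ is balanced on each block by (4.3), and $T_r$ is constant there.

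*Case 1: $J=\mathbb R$ or $\kappa\ge2\beta$.* Here $\Psi(g,0)\le2g^{2\beta}$. Take $h=h_\infty$. Let all blocks have length $h$, be active, and form one group. Take $v_j=1/(2d)$ and $v=1/2$. Then $\xi$ is additive, with components of $C^s$ norm at most $Cc_0$. So the laws belong to $\mathcal A_d$ and to every $\mathcal A_d^\gamma$. Moreover $\Omega=0$ and

$$\Lambda\le Cc_0^2nh^{2s+2\beta+1/2}\le Cc_0^2 .$$

Hence $n^{-\rho_\infty(\beta)}$ is a lower rate. This proves Theorem 3(i), and Theorem 2 for $\kappa\ge2\beta$.

*Case 2: $J\ne\mathbb R$ and $\kappa<2\beta$.* Take $h=\min(h_d,h_\infty)$ and $r=r_d$. All blocks have length $h$, and those in $[r',1-r']$ are active. Group together the blocks at distance between $t$ and $2t$ from $\{0,1\}$, for $t=r',2r',\dots,1/4$. Put

$$v_j=\frac1{2d}1\{r'\le z_j\le1-r'\},\qquad v=\sum_jv_j+\frac1{4d}\prod_jT_r(z_j).$$

If all $v_j$ vanish, the product equals one. Otherwise $\sum_jv_j\ge1/(2d)$. In both cases $1/(4d)\le v\le3/4$. The laws belong to $\mathcal A_d$ and $\mathcal A_d^\gamma$ as in Case 1.

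Since $\kappa>1/2$, summing over $t$ gives

$$\Lambda\le Cc_0^2\big(nh^{2s+2\beta+1/2}+nh^{2s+2\kappa+1/2}r^{1/2-\kappa}\big).$$

By (4.8), Lemma 3 applies to $\prod_jT_r(z_j)N_-(m)$ in all $d$ coordinates. Thus

$$\Omega\le Cn\delta^2\{r\Psi(r,0)\}^d\le Cc_0^4nh^{4s}r^{d(\kappa+1)}.$$

Now (4.1) gives (4.5), which completes the proof of Theorem 2.

*Case 3: the class $\mathcal I_d$, with $d\ge2$ and $J\ne\mathbb R$.* Since $\kappa\ge\beta$, we have $\Psi(g,t)\le Cg^{2\beta}(t+g)^{-\beta}$. Take $h=h_\infty$ and a dyadic $r$ with

$$r^{\beta+1}\asymp(nh^{4s})^{-1}\asymp h^{2\beta+1/2-2s}.$$

Then $r\to0$ and $r/h^2\to\infty$. Use blocks of length $h$ on $[1/4,3/4]$ and of length $h^2$ elsewhere. Those in $[r',1-r']$ are active. The blocks of length $h$ form one group, and the other active blocks are grouped as in Case 2. With $u=1_{[1/4,3/4]}$, put $v=1/2$ and

$$v_1(\mathbf z)=\tfrac12\{1-T_r(z_1)\}\{\tfrac12+u(z_1)-u(z_2)\}.$$

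Define $v_2$ by exchanging $z_1$ and $z_2$, and let $v_j=0$ for $j\ge3$.

We have $\int v_1\,dz_2=u(z_1)/2$, and each $\chi_j$ integrates to zero on every block. Therefore $\mathrm E(X|Z_j)=\iota u(Z_j)\chi_j(Z_j)/2$ for $j=1,2$, and $\mathrm E(X|Z_j)=0$ for $j\ge3$. The additive projection of $X$ thus involves only the blocks of length $h$, and its components have $C^s$ norm at most $Cc_0$. So the laws belong to $\mathcal I_d$.

Next,

$$v-v_1-v_2=\tfrac12T_r(z_1)\{\tfrac12-u(z_2)\}+\tfrac12T_r(z_2)\{\tfrac12-u(z_1)\}.$$

Applying (4.8) and Lemma 3 in one coordinate to each term gives $\Omega\le Cn\delta^2r^{\beta+1}\le Cc_0^4$. Finally, $r^{1/2-\beta}\le r^{-\beta-1}\le Cnh^{4s}$, so

$$\Lambda\le Cc_0^2\big(nh^{2s+2\beta+1/2}+nh^{4\beta+1}r^{1/2-\beta}\big)\le Cc_0^2\big(1+n^2h^{4s+4\beta+1}\big)\le Cc_0^2 .$$

This proves Theorem 3(ii). $\square$

## 5. Examples and Numerical Values

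The gamma density $v^{\beta-1}e^{-v}/\Gamma(\beta)$ satisfies (A1) and (A2) with $\kappa=\beta$, and $|\phi_V(t)|=(1+t^2)^{-\beta/2}$. The difference of two independent gamma variables of shape $\beta/2$ has $\phi_V(t)=(1+t^2)^{-\beta/2}$. Its density is proportional to

$$e^{-|v|}\int_0^\infty\{u(u+|v|)\}^{\beta/2-1}e^{-2u}\,du,$$

so it satisfies (A2) with $J=\mathbb R$. Over $\mathcal A_d$, the minimax exponents for these two laws are $\rho_d(\beta)$ and $\rho_\infty(\beta)$. Their ratio tends to $1+1/d$ as $\beta\to\infty$. Table 1 gives some values.

Table 1. Exponents $\rho$ in the rate $n^{-\rho}$ for $s=2$. The second column is the upper bound of Lee, Han and Park (2018) for symmetric errors, under their assumptions and ignoring logarithms. The remaining columns are minimax exponents over $\mathcal A_d$.

| $\beta$ | $1/(1+2\beta)$ | gamma difference, any $d$ | gamma, $d=5$ | gamma, $d=2$ | gamma, $d=1$ |
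|---|---|---|---|---|---|
| 2 | 0.200 | 0.471 | 0.473 | 0.476 | 0.480 |
| 4 | 0.111 | 0.320 | 0.335 | 0.353 | 0.376 |
| 8 | 0.059 | 0.195 | 0.214 | 0.238 | 0.270 |

The improvement does not require asymmetry. For an integer $\beta$, the sum of $\beta$ independent uniform variables on $[-1/2,1/2]$ satisfies (A1) with $\tau=1$ and (A2) with $\kappa=\beta$. It has the same exponents as the gamma law.

The improvement also occurs under the full error conditions of Lee, Han and Park (2018), which require symmetry, $\tau=0$ and $\phi_V'(t)=O(|t|^{-\beta-1})$. Let $k\ge0$ be a nonzero, even, smooth function supported in $[-1/4,1/4]$. Let $f_1$ be the gamma difference density multiplied by $k*k$ and normalized. Its characteristic function is proportional to the convolution of $(1+t^2)^{-\beta/2}$ with a nonnegative Schwartz function. It is therefore of exact order $(1+|t|)^{-\beta}$, with derivative $O(|t|^{-\beta-1})$.

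For $\kappa\ge\beta+1$, let $f_2(v)\propto(1-v^2)_+^{\kappa-1}$. Its characteristic function and the derivative of that function are $O(|t|^{-\kappa})$. For small $\epsilon$, the density $(1-\epsilon)f_1+\epsilon f_2$ thus satisfies their conditions and (A2).

By Theorem 2, every number in $[\rho_\infty(\beta),\rho_d(\beta+1)]$ is the minimax exponent over $\mathcal A_d$ for some such density. For $s=2$, $\beta=4$ and $d=1$, this interval is $[8/25,14/41]$. For each fixed $s$ and $d$ it has positive length once $\beta$ is large. A single value of $\beta$ is then compatible with a continuum of minimax exponents.

## Appendix: Proofs of Lemmas 1–5

*Proof of Lemma* 1. Fubini's theorem and Fourier inversion give $\int\psi^\star(z+v)f(v)\,dv=\psi(z)$. Plancherel's identity and (A1) give

$$\int e^{2\tau x}|\psi^\star(x)|^2dx\le C\|\psi\|_{H^\beta}^2 .$$

Since $q(x)e^{-2\tau x}\le e^{2|\tau|}\mathrm Ee^{-2\tau V_1}$, part (i) follows.

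For (ii), write $f_-(v)=v^{\kappa-1}e^{-v}P(v)+R(v)$ for $v>0$. Here $P$ is a Taylor polynomial of $e^v\ell_0(v)$ at zero. If its degree is high enough, $R$, extended by zero, has $\lceil\kappa\rceil+1$ integrable derivatives on $\mathbb R$. Hence

$$\mathcal Lf_-(\zeta)=\Gamma(\kappa)\ell_0(0)(1+\zeta)^{-\kappa}+O(|1+\zeta|^{-\kappa-1}),\qquad\operatorname{Re}\zeta\ge0.\tag{A.1}$$

For large $\tau$ it follows that $|\mathcal Lf_-(\zeta)|\ge c|\zeta|^{-\kappa}$ on $\operatorname{Re}\zeta\ge\tau$. As in (i), $\int\psi^\circ(z+v)f_-(v)\,dv=\psi(z)$ and $\int_0^\infty|\psi^\circ|^2\le C\|\psi\|_{H^\kappa}^2$.

For $x\ge2r$, integration by parts shows that the numerator in (2.3) is $O(|\zeta|^{-k})$ for every $k$, uniformly on this half-plane. Moving the line of integration to the right gives $\psi^\circ(x)=0$. For small $r$ we have $f_-=f$ on $[0,2r]$, so $\psi^\circ$ is unbiased under $f$. Finally, $q=0$ on the negative half-line and $q\le Cr^\kappa$ on $[0,2r]$. $\square$

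*Proof of Lemma* 2. We drop the index $j$ and put $w_r=w(\cdot/r)$. Say that $\psi$ has *size $A$ at scale $t$*, where $t\le1$, if $\|\psi^{(i)}\|_2\le Ar^{1/2}t^{-i}$ for $0\le i\le\lceil\alpha\rceil$. Sobolev interpolation then gives $\|\psi\|_{H^\alpha}\le CAr^{1/2}t^{-\alpha}$. By (4.2), the scored mean of $r^{-1}g(\mathbf W)\psi(Z)$ has standard deviation at most $CA\sigma_t$, where

$$\sigma_t=n^{-1/2}r^{(\alpha-1)/2}t^{-\alpha}.$$

The bandwidth condition says that $\sigma_h\le Ch^sM^{-1/4}$. Put $\nu=h^sM^{1/4}$. Since $M\le1/h$ and $s\ge1$,

$$h^s\le\nu\le1,\qquad\nu^3\le h^{2s},\qquad\nu^2M^{-1/2}=h^{2s},\qquad\nu\sigma_h\le Ch^{2s}.\tag{A.2}$$

Let $\mathbf e_k=(\hat{\mathbf G}_k-\mathbf G_k,\hat{\mathbf A}_k-\mathbf A_k)$. A linear form $\sum_k\langle\mathbf c_k,\mathbf e_k\rangle$ is a sum of boundedly many centered scored means of the kind above. Their functions have size $C(M\sum_k|\mathbf c_k|^2)^{1/2}$ at scale $h$. Therefore

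$$\mathrm E\Big|\sum_k\langle\mathbf c_k,\mathbf e_k\rangle\Big|^2\le C\nu^2\sum_k|\mathbf c_k|^2 .\tag{A.3}$$

For $t=r,r/2,\dots,h$, let $\bar{\boldsymbol\mu}_t$ be (3.1) with bandwidth $t$ and the true $\mathbf G_k,\mathbf A_k$. Fix $z_0\in[0,r]$. Let $P$ be the Taylor polynomial at $z_0$, of degree $\lceil s\rceil-1$, of the $C^s$ function that approximates $\boldsymbol\mu$. Local least squares reproduces $P$, and $\sum_kb_k=1$ on $[0,r]$. So $|(\bar{\boldsymbol\mu}_t-P)^{(i)}(z_0)|\le C_it^{s-i}$ for every $i\ge0$. Consequently, on $[0,r]$,

$$|\bar{\boldsymbol\mu}_h-\boldsymbol\mu|\le Ch^s,\qquad|\bar{\boldsymbol\mu}_t^{(i)}|\le C_it^{-i},\qquad|(\bar{\boldsymbol\mu}_t-\bar{\boldsymbol\mu}_{2t})^{(i)}|\le C_it^{s-i}\quad(t<r).\tag{A.4}$$

*Conditional bias.* Given the first two subsamples, the bias of $\hat{\boldsymbol\Gamma}$ is the integral of $(\hat{\boldsymbol\mu}-\boldsymbol\mu)(\hat{\boldsymbol\mu}'-\boldsymbol\mu)^\top$ against a measure on $[0,r]$ with density at most $C/r$. A Taylor expansion of $\Phi$ gives

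$$\hat{\boldsymbol\mu}-\boldsymbol\mu=(\bar{\boldsymbol\mu}_h-\boldsymbol\mu)+\mathbf L+\mathbf R,$$

where $\mathbf L$ is linear in the $\mathbf e_k$, $|\mathbf L|\le C\sum_kb_k|\mathbf e_k|$ and $|\mathbf R|\le C\sum_kb_k|\mathbf e_k|^2$. The same holds for $\hat{\boldsymbol\mu}'$. We bound the resulting products in turn.

- The product of the deterministic terms is $O(h^{2s})$.
- A deterministic term times a linear term integrates to a linear form with coefficients $O(h^s/M)$. By (A.3), its root mean square is $O(\nu h^sM^{-1/2})$.
- Given the first subsample, the integral of $\mathbf L\mathbf L'^\top$ is a linear form in the $\mathbf e_k'$, with coefficients at most $CM^{-1}\sum_{|l-k|\le1}|\mathbf e_l|$. By (A.3), its root mean square is $O(\nu^2M^{-1/2})$.
- By independence, each product containing $\mathbf R$ or $\mathbf R'$ has mean absolute value $O(\nu^3)$.

By (A.2), the conditional bias has mean absolute value $O(h^{2s})$.

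*Conditional variance.* The functions being scored are $w_r$ and the entries of $w_r\hat{\boldsymbol\mu}$, $w_r\hat{\boldsymbol\mu}'$ and $w_r\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}'^\top$.

First replace both pilots by $\bar{\boldsymbol\mu}_h$. By telescoping and (A.4), each function is then the sum of a term of size $C$ at scale $r$ and terms of size $Ct^s$ at the dyadic scales $t\in[h,r/2]$. Since $s-\alpha\le1/4$, the standard deviation is at most

$$C\sigma_r+Ch^s\sigma_h\sum_t(t/h)^{s-\alpha}\le C\sigma_r+Ch^s\sigma_hM^{1/4}\le C(\sigma_r+h^{2s}).$$

The map $\Phi$ is bounded and Lipschitz. The functions removed by this replacement therefore have size

$$C\Big\{M^{-1}\sum_k(|\mathbf e_k|^2+|\mathbf e_k'|^2)\Big\}^{1/2}$$

at scale $h$. They contribute $O(\nu\sigma_h)=O(h^{2s})$ in root mean square. Since $\sigma_r=(nr^{\alpha+1})^{-1/2}$, the lemma follows. $\square$

*Proof of Lemma* 3. In one dimension, $(F*f)^2\le(F^2*f)\,q$, so $\|F\|_*\le\|F\|_2$. The norm of a tensor product of Hilbert space operators is the product of their norms. It is therefore enough to treat a real function $F$ of one variable, balanced on intervals of length $g$ in $[t,1-t]$.

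Integrating $K$ times on each interval gives $F=G^{(K)}$, where $G$ is supported on the same intervals and $\|G\|_2\le g^K\|F\|_2$. Let hats denote Fourier transforms. Splitting the frequencies at $1/g$, we get for $0\le\alpha\le K$

$$\int\frac{|\hat F(u)|^2}{(1+|u|)^{2\alpha}}\,du\le Cg^{2\alpha}\|F\|_2^2+Cg^{2\alpha-2K}\|G\|_2^2\le Cg^{2\alpha}\|F\|_2^2 .\tag{A.5}$$

By a smooth partition of unity, write $f=f_-+f_0+f_+$. Here $f_0$ has compact support in $J$, and $f_\pm$ are supported in the end regions of (A2).

The transform $\hat f_0$ is the convolution of $\phi_V$ with a Schwartz function, so it is $O\{(1+|u|)^{-\beta}\}$. The function $F*f_0$ is supported in a fixed compact set on which $q$ is continuous and positive. By (A.5), $\int(F*f_0)^2/q\le Cg^{2\beta}\|F\|_2^2$.

At an infinite endpoint, $|F*f_\pm|=|G*f_\pm^{(K)}|\le C|G|*f$. The contribution is at most $C\|G\|_2^2\le Cg^{2\beta}\|F\|_2^2$.

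By symmetry, it remains to treat a left endpoint at zero. Then $F*f_-$ is supported in $[t,1+v_0]$, and $q(x)\ge c\min(x,1)^\kappa$ on $[0,1+v_0]$. By (A.1) and (A.5), the region $x\ge\max(t,g)$ contributes at most $C(t+g)^{-\kappa}g^{2\kappa}\|F\|_2^2$. The remaining region is present only if $t<g$. It contributes at most

$$\int_0^gF^2*f\le P(V_1\le g)\|F\|_2^2\le Cg^\kappa\|F\|_2^2,$$

which is then of the same order. $\square$

*Proof of Lemma* 4. Put $P_\pm(y)=\{P(y+A)\pm P(y-A)\}/2$, and let $\partial$ denote differentiation. On polynomials of degree less than $K$ we have $P_-=\tanh(A\partial)P_+$. The series for $\tanh(A\partial)$ terminates on this space, and its operator norm is $O(A)$. It suffices to arrange that

$$\int_0^1\chi_A(x)\,x^i\varphi(x)^l\,dx=\int_0^1x^i\,\{\tanh(A\partial)y^l\}\big|_{y=\varphi(x)}\,dx,\qquad0\le i,l<K.$$

The right sides are $O(A)$. The functions $x^i\varphi^l$ vanish at zero at distinct rates, so they are linearly independent. They therefore have a dual system in $C_c^\infty(0,1)$, which does not depend on $A$. The corresponding linear combination of the dual functions is the required $\chi_A$. The last assertion follows on applying the first to $P(-\,\cdot)$. $\square$

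*Proof of Lemma* 5. Let $\lambda'$ be an independent copy of $\lambda$, and let $\Delta_\lambda=dP_\lambda/dQ-1$. Then

$$1+\chi^2=\mathrm E(1+\langle\Delta_\lambda,\Delta_{\lambda'}\rangle)^n\le\mathrm E\exp(n\langle\Delta_\lambda,\Delta_{\lambda'}\rangle).$$

Let $\mathbf u(\lambda)$ have entries $n\langle\tilde F_k,R_\lambda\rangle$. Then $|\mathbf u(\lambda)|^2\le\|\mathbf H\|_{\rm op}\,n\|R_\lambda\|^2\le\epsilon^2$, and

$$n\langle\Delta_\lambda,\Delta_{\lambda'}\rangle\le\lambda^\top\mathbf H\lambda'+\lambda^\top\mathbf u(\lambda')+\lambda'^\top\mathbf u(\lambda)+\epsilon .$$

The inequality $\cosh x\le e^{x^2/2}$ gives $\mathrm E\exp\{3\lambda^\top\mathbf u(\lambda')\}\le e^{9\epsilon^2/2}$. Used twice, it also shows that $\mathrm E\exp(3\lambda^\top\mathbf H\lambda')$ does not decrease when both sign vectors are replaced by standard normal vectors. Hence

$$\mathrm E\exp(3\lambda^\top\mathbf H\lambda')\le\det(\mathbf I-9\mathbf H^2)^{-1/2}\le(1-9\epsilon^2)^{-1/2}.$$

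Hölder's inequality with three factors completes the proof. $\square$
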